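# Finite Definable Representations of Positively Homogeneous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $p$ be a lower semicontinuous positively homogeneous function on $\mathbb R^n$ which is semialgebraic, or definable in an o-minimal expansion of the real field. Suppose that $p$ is the minimum of $k$ sublinear functions. We show that $p$ is also the minimum of finitely many definable sublinear functions if $n\le 3$ or $k\le 2$. Both bounds are sharp: we construct a semialgebraic Lipschitz function on $\mathbb R^4$ which is the minimum of three sublinear functions, although every finite representation of it defines the set of natural numbers. The same thresholds hold for covers of closed definable sets by convex sets.

**Key words:** MSL functions; Semialgebraic functions; O-minimal structures; Finite unions of convex sets

## 1. Introduction and the case of two functions

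Castellani proved in [2] that every proper positively homogeneous function vanishing at the origin is a pointwise minimum of sublinear functions (an MSL function, a class studied in [7]). His representation is explicit, so that semialgebraic data give a semialgebraic family of sublinear functions. However, the family is indexed by directions, and the resulting optimality condition consists of infinitely many inclusions. Suppose that a finite representation exists. Can it be chosen both finite and semialgebraic? We determine exactly how far this improvement is possible. The answer is positive up to dimension three (Theorem 3) and for minima of two functions (Theorem 1). It is negative for three functions in dimension four (Theorem 4).

We first fix the notation. A *sublinear* function is proper, convex, positively homogeneous and lower semicontinuous. The closure, interior, boundary, convex hull and conical hull of $A$ are $\operatorname{cl}A$, $\operatorname{int}A$, $\operatorname{bd}A$, $\operatorname{conv}A$ and $\operatorname{cone}A$. The epigraph of $p$ is $\operatorname{epi}p$.

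An o-minimal expansion of the real field is fixed throughout, and *definable* means definable in it with parameters. The reader may take this word to mean semialgebraic. We use the following facts from [5].

- A definable function of one variable is piecewise $C^2$ and piecewise monotone.
- A definable set is a finite union of $C^2$ cells. It has finitely many connected components, which are definable and path connected.
- The boundary of a definable subset of $\mathbb R^d$ has dimension less than $d$. A finite union of definable sets with empty interior has empty interior.

DEFINITION 1. *Let $S\subseteq\mathbb R^d$ be closed. Two points of $S$ are hidden from each other if the segment joining them is not contained in $S$. We denote by $Q(S)$ the set of points $a\in S$ such that $S\cap B$ is nonconvex for every ball $B$ centred at $a$.*

Crouzeix [4] showed that a continuous quasiconvex positively homogeneous function is the minimum of two sublinear functions. Closed unions of two convex sets were characterized by McKinney [10] through two-colourings of hidden pairs, and this idea underlies Theorem 1. For compact planar sets, Eggleston [6] obtained a finite convex cover from a finiteness condition on hidden points. Theorem 2 is a result of that kind for definable sets in $\mathbb R^3$, and it also controls the form of the pieces.

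In $\mathbb R^4$, Kojman, Perles and Shelah [9] encoded graphs as hidden pairs; see [3, Section 3] for a version which cuts wedges out of the edges of a cyclic polytope. Theorem 4 borrows this idea. There the wedges form a continuous family, and the whole remaining set has to be covered by three convex sets.

The closest result known to us on the nature of the pieces is due to Abrahamsen [1]: a minimum convex cover of a polygon with rational vertices may need corners which are not expressible by radicals. Those pieces are still polygons. We know of no earlier example in which every finite cover fails to be semialgebraic.

We begin by passing from functions to sets.

LEMMA 1. *Let $p:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and positively homogeneous, with $p(0)=0$. Then $p$ is the minimum of $k$ sublinear functions if and only if $\operatorname{epi}p$ is a union of $k$ convex sets. If the sets are definable, the functions may be chosen definable. If $p$ is Lipschitz, they may moreover be chosen continuous.*

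*Proof.* The epigraph of a finite minimum is the union of the epigraphs. Conversely, let $E:=\operatorname{epi}(L\|\cdot\|)$ if $p$ is Lipschitz with constant $L$, and $E:=\{0\}\times[0,+\infty)$ otherwise. Then $\operatorname{epi}p+E\subseteq\operatorname{epi}p$. For a nonempty convex set $C\subseteq\operatorname{epi}p$, the set $\operatorname{cl}(\operatorname{cone}C+E)$ lies between $C$ and $\operatorname{epi}p$ and is the epigraph of a sublinear function. This function is definable if $C$ is, and it is finite, hence continuous, in the Lipschitz case. □

THEOREM 1. *A closed definable set $S\subseteq\mathbb R^d$ which is a union of two convex sets is a union of two definable convex sets. Hence a definable minimum of two sublinear functions is the minimum of two definable sublinear functions.*

*Proof.* Write $S=C_1\cup C_2$. Let $Z$ be the set of points of $S$ from which no point is hidden. It is definable, and it is convex [11]. Assign to each $a\in U:=S\setminus Z$ an index $i(a)$ with $a\in C_{i(a)}$.

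Let $b$ be hidden from $a$. Since $S$ is closed, $b$ is hidden from all the points of $S$ near $a$, and these points receive the index different from $i(b)$. Thus each $U_j:=\{a\in U:i(a)=j\}$ is open in $S$. It is a union of components of $U$, and so it is definable.

A segment with endpoints in $Z\cup U_1$ lies in $S$. If it met $U_2$, a maximal open subsegment contained in $U_2$ would have both endpoints in $Z$, contrary to the convexity of $Z$. Hence $Z\cup U_1$ is convex, and so is $Z\cup U_2$. The last statement follows from Lemma 1. □

## 2. Finite representations in dimension three

The first step confines the nonconvexity to a set of codimension two. We use the Tietze–Nakajima theorem [11]: a closed connected set $S\subseteq\mathbb R^d$ with $Q(S)=\emptyset$ is convex.

LEMMA 2. *Let $S\subseteq\mathbb R^d$, $d\ge2$, be closed and definable.*

*(i) If $V$ is an open convex definable set disjoint from $Q(S)$, then $S\cap V$ is a finite union of definable convex sets.*

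*(ii) If $S$ has no infinite subset of pairwise hidden points, then $\dim Q(S)\le d-2$, and $S\setminus\operatorname{cl}\operatorname{int}S$ lies in finitely many hyperplanes.*

*Proof.* (i) Two points in one component of $S\cap V$ are joined by a path in $S\cap K$, for some compact convex set $K\subseteq V$. The components of $S\cap K$ are convex by the Tietze–Nakajima theorem. So the components of $S\cap V$ are convex.

(ii) Suppose that, in a small box and in suitable linear coordinates, $S$ is the graph of a $C^2$ map. If some component of this map had a nonzero second directional derivative, it would be strictly convex or strictly concave on a short segment. The points of $S$ over that segment would be pairwise hidden. Hence the map is affine. In the same way, if $S$ is locally the epigraph of a $C^2$ function, this function is convex.

Outside a set of dimension at most $d-2$, the boundary of $S$ is locally a $C^2$ hypersurface, and $S$ is locally either this hypersurface or one of its closed sides. By the previous paragraph such points do not belong to $Q(S)$. Neither do the interior points of $S$, and the first assertion follows.

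The set $R:=S\setminus\operatorname{cl}\operatorname{int}S$ is open in $S$ and has empty interior. The points near which it is a $C^2$ submanifold form a dense definable subset of $R$. Each of the finitely many components of this subset is locally affine, and therefore lies in a hyperplane. □

THEOREM 2. *For a compact definable set $S\subseteq\mathbb R^3$ the following statements are equivalent:*

*(i) $S$ is a finite union of definable convex sets;*

*(ii) $S$ is a finite union of convex sets;*

*(iii) every infinite subset of $S$ contains four distinct points whose convex hull lies in $S$.*

*Proof.* The implications (i) ⇒ (ii) ⇒ (iii) are immediate. Assume (iii). Then $S$ has no infinite subset of pairwise hidden points.

*Step 1: planar sections.* Let $\Pi$ be a plane. By Lemma 2(ii), applied in $\Pi$, the set $Q(S\cap\Pi)$ is finite. Draw parallel lines in $\Pi$ through its points. Lemma 2(i) applies to each component of their complement, and $S$ meets each line in finitely many points and segments. So $S\cap\Pi$ is a finite union of definable convex sets. By Lemma 2(ii), it remains to cover $\operatorname{cl}\operatorname{int}S$ with finitely many definable convex subsets of $S$.

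*Step 2: an ultrafilter and adapted coordinates.* Call a definable set $X$ *small* if $X\setminus(C_1\cup\dots\cup C_m)$ has empty interior for some definable convex sets $C_1,\dots,C_m\subseteq S$. If $S$ is small, the closures of the corresponding sets $C_j$ cover $\operatorname{cl}\operatorname{int}S$, and the proof is complete.

Suppose that $S$ is not small. The small sets form an ideal in the Boolean algebra of definable subsets of $\mathbb R^3$. Hence this algebra has an ultrafilter $\mathcal U$ which contains $S$ and no small set. In particular, every member of $\mathcal U$ has interior points. By compactness, $\mathcal U$ converges to a point $O\in S$, which we take as the origin. Every bounded definable function has a limit along $\mathcal U$.

There are linear coordinates $x,y,z$ which are positive on a member of $\mathcal U$ and satisfy

$$y/x\to0,\qquad z/y\to0\qquad\text{along }\mathcal U. \tag{1}$$

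Indeed, in any basis of the linear forms, one form has the largest absolute value on a member of $\mathcal U$. Call it $x$, changing its sign if necessary. The map $f\mapsto\lim_{\mathcal U}f/x$ is a nonzero linear functional on the linear forms. Repeating the construction in its kernel gives $y$, and repeating it once more gives $z$.

*Step 3: a branch of $Q(S)$ which cannot be avoided.* Since $\dim Q(S)\le1$, the set $Q(S)\setminus\{O\}$ consists, near $O$, of finitely many branches. These are continuous definable curves $\gamma(s)$ tending to $O$ as $s\downarrow0$. For small $s$, a branch stays either inside or outside any given definable set.

Suppose that each branch stays outside some open convex definable member of $\mathcal U$. Intersect these members with $\{x>0\}$ and with a sufficiently small ball centred at $O$. We obtain an open convex definable set $V\in\mathcal U$ disjoint from $Q(S)$. By Lemma 2(i), the member $S\cap V$ of $\mathcal U$ is small, which is impossible. Therefore there is a branch $\gamma$ with the property

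$$\gamma(s)\in V\text{ for all small }s,\quad\text{whenever }V\in\mathcal U\text{ is open and convex}. \tag{2}$$

Apply (2) to open half-spaces. It shows that $x,y,z$ are eventually positive on $\gamma$ and that the limits (1) also hold along $\gamma$.

*Step 4: the branch crosses many triangles.* Fix a point $b$ with $z(b)>0$. We claim that there is $A_b\in\mathcal U$ such that, for every $a\in A_b$, the points $O,a,b$ are affinely independent and $\gamma$ passes from one side of their plane to the other at a relative interior point of their triangle.

Consider the affine functions

$$w:=1-\frac{z}{z(b)},\qquad \xi:=x-\frac{x(b)}{z(b)}\,z,\qquad \eta:=y-\frac{y(b)}{z(b)}\,z .$$

Together with $z$ they form a basis of the affine functions on $\mathbb R^3$. The values of $(w,\xi,\eta,z)$ are $(1,0,0,0)$ at $O$ and $(0,0,0,z(b))$ at $b$. Along both $\mathcal U$ and $\gamma$ we have $w\to1$, $\xi/x\to1$ and $\eta/y\to1$.

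The function $\theta:=\eta/\xi$ is positive on $\gamma$ and tends to zero. Hence it may be used as the parameter of $\gamma$ near $O$. For $0<\theta<\varepsilon$ the branch then satisfies

$$w=\xi\,g(\theta),\qquad z=\xi\,h(\theta),$$

where $g$ and $h$ are definable, $h>0$, and $g(\theta)\to+\infty$ and $h(\theta)/\theta\to0$ as $\theta\downarrow0$.

After decreasing $\varepsilon$, each of $g,h$ is $C^2$ and is either convex or concave. A concave function is bounded above near $0$, so $g$ is convex. If $h$ were concave, the positive ratio $h(\theta)/\theta$ would be nonincreasing in $\theta$ and could not tend to zero as $\theta\downarrow0$. So $h$ is convex too.

The open wedge $W:=\{\xi>0,\ 0<\eta<\varepsilon\xi\}$ belongs to $\mathcal U$. The functions $\xi g(\eta/\xi)$ and $\xi h(\eta/\xi)$ are convex on $W$, being perspectives of convex functions. Thus the sets

$$W\cap\{w>\xi g(\theta)\},\qquad W\cap\{z>\xi h(\theta)\}$$

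are open and convex. They miss $\gamma(\theta)$ for all $\theta\in(0,\varepsilon)$, so by (2) neither belongs to $\mathcal U$. The corresponding equalities define surfaces, which do not belong to $\mathcal U$ either. Consequently

$$A_b:=W\cap\{w<\xi g(\theta),\ z<\xi h(\theta)\}\in\mathcal U .$$

Let $a\in A_b$, and put $c:=\gamma(\theta(a))$ and $\lambda:=\xi(c)/\xi(a)>0$. Then $\eta(c)=\lambda\eta(a)$, and the numbers

$$\mu:=w(c)-\lambda w(a),\qquad \nu:=\frac{z(c)-\lambda z(a)}{z(b)}$$

are positive by the definition of $A_b$. The identity

$$f(c)=\lambda f(a)+\mu f(O)+\nu f(b)$$

holds for $f=w,\xi,\eta,z$, and hence for every affine function $f$. Taking $f=1$ gives $\lambda+\mu+\nu=1$.

The points $O,a,b$ are affinely independent, because $b\ne O$ and $\xi$ vanishes at $O$ and $b$ but not at $a$. So $c$ is a relative interior point of their triangle. The plane of the triangle is $\{\eta=\theta(a)\xi\}$. On $\gamma$ the function $\eta-\theta(a)\xi=\xi\,(\theta-\theta(a))$ changes sign at $c$. The claim is proved.

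*Step 5: the contradiction.* Choose inductively distinct points $a_1,a_2,\ldots\in S$ such that

- $z(a_l)>0$ and $\|a_l\|<1/l$;
- $a_l\in A_{a_i}$ for all $i<l$;
- $a_l$ is outside the plane through $O,a_i,a_j$ for all $i<j<l$.

At each stage these requirements define a member of $\mathcal U$, so the choice is possible. By Ramsey's theorem and (iii), we may pass to a subsequence in which any four points have their convex hull in $S$. Since $a_l\to O$ and $S$ is closed, the nondegenerate tetrahedron

$$\Delta:=\operatorname{conv}\{O,a_1,a_2,a_3\}$$

lies in $S$. By Step 4, $\gamma$ crosses the facet $\operatorname{conv}\{O,a_1,a_2\}$ at a relative interior point. Therefore $\gamma$ meets $\operatorname{int}\Delta\subseteq\operatorname{int}S$. This is impossible, since $\gamma$ lies in $Q(S)$. □

THEOREM 3. *Let $n\le3$.*

*(i) A definable function on $\mathbb R^n$ which is the minimum of finitely many sublinear functions is the minimum of finitely many definable sublinear functions. If it is Lipschitz, these may be chosen continuous.*

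*(ii) A closed definable subset of $\mathbb R^n$ which is a finite union of convex sets is a finite union of definable convex sets.*

*Proof.* Let $K\subseteq\mathbb R^{n+1}$ be a closed definable cone which is a finite union of convex sets. Theorem 2 applies to its intersection with each facet of the cube $[-1,1]^{n+1}$. Taking conical hulls, we write $K$ as a finite union of definable convex sets.

For (i), let $K$ be the epigraph of the function and use Lemma 1. For (ii), let $K$ be the closure of the cone generated by $S\times\{1\}$, where $S$ is the given set, and intersect the resulting pieces with $\mathbb R^n\times\{1\}$. □

REMARK 1. Unlike Theorem 1, Theorem 3 does not assert that the number of pieces is preserved.

## 3. A counterexample in dimension four

We need the following theorem of Hieronymi and Miller [8]. If an expansion of the real field does not define $\mathbb N$, then every closed set definable in it has equal topological and Assouad dimensions. This theorem is used only to sharpen the failure of o-minimality to the definability of $\mathbb N$.

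THEOREM 4. *There is a nonnegative, semialgebraic, Lipschitz, positively homogeneous function $p:\mathbb R^4\to\mathbb R$ such that*

*(i) $p$ is the minimum of three continuous sublinear functions;*

*(ii) whenever $p=\min_{t\in T}p_t$ with $T$ finite and each $p_t$ sublinear, the expansion of the real field by the epigraphs of the $p_t$ defines $\mathbb N$. In particular, these functions are not simultaneously definable in any o-minimal structure.*

*Proof.* Let $\Phi(u):=(1,u,u^2,u^3,u^4)\in\mathbb R^4\times\mathbb R$. We identify a polynomial $\varphi$ of degree at most four with its vector of coefficients, so that $\langle\varphi,\Phi(u)\rangle=\varphi(u)$.

*Step 1: the construction.* An *edge* is an ordered pair $(a,b)\in(0,1]^2$ with $|1/a-1/b|=1$. Thus $|a-b|=ab$ and $1/2\le a/b\le2$. For each edge put

$$r:=\frac{ab}{100},\qquad \delta:=\frac{r^4}{14},\qquad I_{ab}:=[a-r,\,a+r],$$

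$$\varphi_{ab}(u):=\delta\left(2-3\,\frac{(u-a)^2}{(a-b)^2}\right)-(u-a)^2(u-b)^2 .$$

The reversed edge $(b,a)$ has the same $r$ and $\delta$, and $I_{ab}\cap I_{ba}=\emptyset$. We have $\varphi_{ab}(a)=2\delta$ and $\varphi_{ab}(b)=-\delta$. Moreover

$$\varphi_{ab}\le2\delta\ \text{ on }I_{ab},\qquad \varphi_{ab}\le-\delta/2\ \text{ on }I_{ba},\qquad \varphi_{ab}\le-12\delta\ \text{ elsewhere}. \tag{3}$$

The second bound follows from $(u-a)^2\ge\frac56(a-b)^2$ on $I_{ba}$. The third follows from $(u-a)^2(u-b)^2\ge r^4$ outside the two intervals.

All these polynomials have leading coefficient $-1$, and their other coefficients are uniformly bounded. Hence, for a sufficiently large $L$, the cone $E:=\operatorname{epi}(L\|\cdot\|)\subseteq\mathbb R^4\times\mathbb R$ satisfies

$$\langle\varphi_{ab},\zeta\rangle\le0\qquad\text{for all }\zeta\in E\text{ and all edges }(a,b). \tag{4}$$

Let

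$$K:=\operatorname{cone}\operatorname{conv}\Phi([0,1])+E .$$

Both summands are closed convex cones. The last coordinate is nonnegative on the first and positive on $E\setminus\{0\}$, so $K$ is closed. It is semialgebraic by Carathéodory's theorem.

Say that an edge $(a,b)$ is *active* at $\zeta$ if $\langle\varphi_{ab},\zeta\rangle>0$, and define

$$S:=\{\zeta\in K:\ \text{some }u\in\mathbb R\text{ belongs to }I_{ab}\text{ for every edge }(a,b)\text{ active at }\zeta\}.$$

This is a semialgebraic cone. By (3), an edge $(a,b)$ can be active at $\Phi(u)$ only if $u\in I_{ab}$. On the other hand, both $(a,b)$ and $(b,a)$ are active at $\Phi(a)+\Phi(b)$, where the two functionals take the value $\delta$. Therefore

$$\Phi([0,1])\subseteq S,\qquad \tfrac12\bigl(\Phi(a)+\Phi(b)\bigr)\notin S\quad\text{for every edge }(a,b). \tag{5}$$

*Step 2: a colouring with a margin.* Partition $\mathbb R$ into sets $A_0,A_1,A_2$. A point $u>0$ belongs to $A_i$ if $\lfloor 3/(2u)\rfloor\equiv i\pmod 3$, and the points $u\le0$ belong to $A_0$. We claim that, for every edge $(a,b)$,

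$$\text{no }A_i\text{ meets both }[a-3r,\,a+3r]\text{ and }[b-3r,\,b+3r]. \tag{6}$$

If $|u-a|\le3r$, then $u\ge0.97a$ and

$$\left|\frac1u-\frac1a\right|\le\frac{0.03\,b}{0.97\,a}<0.07 .$$

The same estimate holds for $|v-b|\le 3r$. Hence $|1/u-1/v|$ lies between $0.86$ and $1.14$. The integer parts of $3/(2u)$ and $3/(2v)$ then differ by $1$ or $2$, which proves (6).

*Step 3: $S$ is a union of three convex cones.* For $i=0,1,2$ let

$$C_i:=\{\zeta\in K:\ \langle\varphi_{ab},\zeta\rangle\le0\text{ for every edge with }I_{ab}\cap A_i=\emptyset\}.$$

These are closed convex cones. If $\zeta\in S$ and the point $u$ in the definition of $S$ belongs to $A_i$, then $\zeta\in C_i$.

Conversely, let $\zeta\in C_i$. We must find a point common to the intervals of its active edges, and we may assume that there is such an edge. Write

$$\zeta=\int\Phi\,d\mu+\zeta',$$

where $\mu$ is a finitely supported nonnegative measure on $[0,1]$ and $\zeta'\in E$. By (4), every active edge satisfies $\int\varphi_{ab}\,d\mu>0$. In particular $\mu\ne0$, and after scaling $\zeta$ we may take $\mu$ to be a probability measure.

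For an active edge put $\alpha:=\mu(I_{ab})$ and $\beta:=\mu(\mathbb R\setminus(I_{ab}\cup I_{ba}))$. The bounds (3) give $2\alpha-\frac12(1-\alpha)>0$ and $2(1-\beta)-12\beta>0$. That is,

$$\mu(I_{ab})>\tfrac15,\qquad \mu\bigl(\mathbb R\setminus(I_{ab}\cup I_{ba})\bigr)<\tfrac17 . \tag{7}$$

Let $(a,b)$ and $(a',b')$ be active, with radii $r\ge r'$. Suppose that $I_{ab}\cap I_{a'b'}=\emptyset$. By (7), $I_{a'b'}$ must meet $I_{ba}$, and so

$$I_{a'b'}\subseteq[b-3r,\,b+3r].$$

Since $\zeta\in C_i$, both $I_{ab}$ and $I_{a'b'}$ meet $A_i$. This contradicts (6). The intervals of the active edges thus intersect pairwise. Being compact intervals, they have a common point, and $\zeta\in S$.

We have proved that $S=C_0\cup C_1\cup C_2$. By (4), $C_i+E\subseteq C_i$, and the last coordinate is nonnegative on $C_i$. Hence $C_i$ is the epigraph of a nonnegative sublinear function with Lipschitz constant $L$. Let $p$ be the minimum of these three functions. Its epigraph is $S$, so $p$ is semialgebraic, and (i) holds.

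*Step 4: arbitrary finite representations.* Let $p=\min_{t\in T}p_t$ with $T$ finite, and put

$$B_t:=\{u\in[0,1]:\Phi(u)\in\operatorname{epi}p_t\},\qquad B:=\bigcup_{t\in T}\operatorname{bd}B_t .$$

By (5), the closed sets $B_t$ cover $[0,1]$, and none contains both ends of an edge. The set $B$ is compact and nowhere dense. It meets $[1/(j+1),1/j]$ for every integer $j\ge1$. Otherwise, a set $B_t$ containing $1/j$ would contain the whole interval, whose ends form an edge.

Thus $B$ is an infinite subset of $\mathbb R$ with empty interior, and no o-minimal structure defines it.

Finally, an interval of length $N^{-2}$ meets at most six of the intervals $[1/(j+1),1/j]$ with $N\le j<2N$. Hence at least $N/6$ intervals of length $N^{-2}$ are needed to cover $B\cap[0,1/N]$. So $B$ has Assouad dimension one and topological dimension zero. The theorem of Hieronymi and Miller gives (ii). □

REMARK 2. Intersect $S$ with the hyperplane on which the first coordinate is $1$, and with a closed ball containing $\Phi([0,1])$. The result is a compact semialgebraic subset of $\mathbb R^4$ which is a union of three convex sets. Step 4, applied to the closures of the pieces, shows that every representation of it as a finite union of convex sets defines $\mathbb N$. So Theorem 3(ii) also fails in dimension four. Both examples extend to higher dimensions by adding dummy variables.

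## 4. Application to a necessary optimality condition

Consider the problem

$$\min\{f_0(x): f_i(x)\le0,\ i=1,\dots,m\}, \tag{8}$$

where the functions $f_i:\mathbb R^n\to\mathbb R$ are definable and locally Lipschitz. Their difference quotients along a ray are bounded and eventually monotone. Hence the upper and lower Dini derivatives at a point $\bar x$ coincide. Their common value $f_i'(\bar x,\cdot)$ is definable, Lipschitz and positively homogeneous.

THEOREM 5. *Let $\bar x$ be a local solution of (8), and let $J$ consist of $0$ and the indices of the constraints active at $\bar x$. Suppose that each $f_i'(\bar x,\cdot)$, $i\in J$, is the minimum of at most $k$ sublinear functions, and that $n\le3$ or $k\le2$. Then*

*(i) there are finite families $\{D_{i,t}:t\in T_i\}$, $i\in J$, of nonempty definable compact convex sets such that*

$$f_i'(\bar x,v)=\min_{t\in T_i}\ \max_{x^*\in D_{i,t}}\langle x^*,v\rangle\qquad\text{for all }v\in\mathbb R^n;$$

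*(ii) for each of the finitely many tuples $(t_i)\in\prod_{i\in J}T_i$ there are $\lambda_i\ge0$, not all zero, with*

$$0\in\sum_{i\in J}\lambda_iD_{i,t_i}.$$

*If $n\ge4$ and $k\ge3$, statement (i) may fail even for semialgebraic data.*

*Proof.* Theorems 1 and 3 and Lemma 1 represent each derivative as a finite minimum of continuous definable sublinear functions. Their subdifferentials at the origin give (i).

Local optimality implies that the system $f_i'(\bar x,v)<0$, $i\in J$, has no solution. By the generalized Gordan theorem [2, Theorem 3], for each tuple the origin belongs to the closed convex hull of $\bigcup_{i\in J}D_{i,t_i}$. These sets are compact and convex, so (ii) follows.

For the last statement, let $f_0$ be the function $p$ of Theorem 4 and take only inactive constraints. The origin is a global solution and $f_0'(0,\cdot)=p$. □

## 5. Conclusion

We have shown that a definable minimum of $k$ sublinear functions on $\mathbb R^n$ always admits a finite definable representation if and only if $n\le3$ or $k\le2$. In all the remaining cases this fails for a semialgebraic Lipschitz function. For that function, the index set in [2] can be reduced to three elements, but any reduction to a finite set produces functions which define the natural numbers.

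The threshold comes from the geometry of chords. In $\mathbb R^4$ every chord of the moment curve is a face of its convex hull, as exploited in [3, 9]. The chords from $\Phi(1/s)$ to $\Phi(1/(s+1))$ can therefore be obstructed while distant points remain compatible, and this forces the pieces to alternate infinitely often. In $\mathbb R^3$ the obstructions lie on finitely many curves. Step 4 of the proof of Theorem 2 shows that such a curve is either avoided by a definable convex set or crosses triangles at all scales, and the second alternative excludes every finite cover.
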